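\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\scalpr}[2]{\langle#1,#2\rangle}

\begin{document}

\title{Short Proofs of Second-Order Optimality Conditions in Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short self-contained proofs of V.~I.~Ivanov's results on vector problems with inequality constraints. The second-order Fritz John multipliers for continuously differentiable data are obtained by minimizing one function over a simplex, with no appeal to duality or to a theorem of the alternative. The characterizations of KTSP-invex and second-order KT-pseudoinvex problems follow by comparing coefficients in one affine identity, which we also prove. The same identity gives an exact characterization of second-order KT-invex problems. Examples show where the original statements have to be made precise.
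\end{abstract}

\section{Introduction}

Multiplier rules lead to two tasks: to show that a minimizer has multipliers, and to describe the problems in which multipliers guarantee optimality. We consider both for the problem
\medskip

Minimize$\quad f(x)\quad$subject to$\quad x\in X,\; g(x)\leqq0$.\hfill (P)
\medskip

\noindent
Here $X\subset\R^s$ is open, $f:X\to\R^n$ and $g:X\to\R^m$. We write $S$ for the feasible set. A nonzero vector $\lambda$ of nonnegative weights defines the weighting problem ${\rm(P_\lambda)}$, which minimizes $\scalpr{\lambda}{f}$ over $S$, and the Lagrange function
\[
L_\lambda(x,\mu)=\scalpr{\lambda}{f(x)}+\scalpr{\mu}{g(x)}.
\]

The main results of Ivanov \cite{iva13} are the following.

1) If the data are continuously differentiable, a weak local Pareto minimizer has second-order multipliers in each critical direction (Theorems 1 and 2 of \cite{iva13}).

2) The first- or second-order Kuhn-Tucker conditions always give saddle points of $L_\lambda$ exactly when (P) is KTSP-invex of that order (Theorems 3 and 5).

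3) All second-order Kuhn-Tucker points are weak global Pareto minimizers, or global Pareto minimizers, exactly when (P) is second-order KT-pseudoinvex of type I, or II, respectively (Theorem 7 and Proposition 8). Theorem 9 is an analogue for ${\rm(P_\lambda)}$.

The first result extends a scalar theorem of Ginchev and Ivanov \cite{gi08}. The others continue the work of Martin \cite{mar85} and its vector versions \cite{ara08,osu99,osu98}; see also \cite{san13} for related second-order results. The proofs in \cite{iva13} use five primal-dual pairs of linear programs and quote the duality theorem of linear programming. The later treatment of constraint qualifications in \cite{iva14} rests on that theorem too.

Our proofs use only calculus and elementary linear algebra. For 1) we take the weights that violate the multiplier conditions least. A nonzero violation would give a curve of better feasible points, so these weights are multipliers. For 2) and 3) we observe that all the invexity notions concern one linear system with different right-hand sides. We decide its solvability once, and each characterization then takes a few lines.

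The tools are classical, and our contribution is the short route through them. Parabolic curves are used as in \cite{ben80,gi08,iva13}. Minimizing a residual is the nearest-point argument of von Neumann and Morgenstern \cite{nm44}, also familiar from multiobjective steepest descent \cite{fs00}. Lemma \ref{identity} is the affine form of Farkas' lemma (see Fan \cite{fan56}). Its inductive proof is close to those of Bartl \cite{bar08} and of Conforti, Di Summa and Zambelli (see \cite[Section 10]{ste22}).

Three points in \cite{iva13} need care. The constraint qualification in 1) is not specified, so we treat two explicit ones. One system in the definition of KTSP-invexity must be restricted to the active constraints, as are the linear programs in the original proof. Finally, the theorem on ${\rm(P_\lambda)}$ fails under both natural readings of its quantifiers, and we prove a corrected version. Each point is supported by an example.

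Section \ref{s2} contains the affine identity. In Section \ref{s3} we prove the necessary conditions. Sections \ref{s4}, \ref{s5} and \ref{s6} treat saddle points, Pareto minimizers and the weighting problem.

\section{An Identity for Inconsistent Systems}\label{s2}

Between vectors, $\leqq$ and $<$ are understood componentwise, and $x\le y$ means $x\leqq y$, $x\ne y$. We also write $a\eta$ for $\scalpr{a}{\eta}$.

\begin{lemma}\label{identity}
Let $\ell_1,\dots,\ell_r$ be real affine functions on a nonempty affine space $V$. If the inequalities $\ell_k\leqq0$ have no common solution, then $\sum_k y_k\ell_k\equiv1$ for some $y\geqq0$.
\end{lemma}

\begin{proof}
We use induction on $r$, for all $V$ at once. The case $r=0$ is vacuous. If the first $r-1$ inequalities are inconsistent, apply the induction hypothesis and take $y_r=0$. Otherwise let $p$ solve them, so that $\ell_r(p)>0$. If $\ell_r$ is constant, then $\ell_r/\ell_r(p)\equiv1$. If it is not, the first $r-1$ inequalities are inconsistent on the hyperplane $\{\ell_r=0\}$. Hence $1-\sum_{k<r}y_k\ell_k$ vanishes on this hyperplane for some $y_1,\dots,y_{r-1}\geqq0$, and so it equals $y_r\ell_r$ for some real $y_r$. Evaluating at $p$ gives $y_r\ell_r(p)\geqq1$, so $y_r>0$.
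\end{proof}

Given finitely many pairs $(a_k,b_k)\in\R^s\times\R$, we call $y=(y_k)$ a \emph{multiplier} if
\begin{equation}\label{mult}
y\geqq0,\qquad \sum_k y_ka_k=0,\qquad \sum_k y_kb_k\geqq0.
\end{equation}

\begin{lemma}\label{system}
For any real numbers $c_k$, the system
\[
a_k\eta+\omega b_k\leqq c_k\quad\textrm{for all }k,\qquad \omega\geqq0
\]
has no solution $(\eta,\omega)$ if and only if $\scalpr{y}{c}<0$ for some multiplier $y$.
\end{lemma}

\begin{proof}
If $(\eta,\omega)$ is a solution, every multiplier satisfies $\scalpr{y}{c}\geqq\omega\sum y_kb_k\geqq0$. If there is no solution, Lemma \ref{identity} gives $y\geqq0$ and $y_0\geqq0$ with
\[
\sum_k y_k(a_k\eta+\omega b_k-c_k)-y_0\omega\equiv1.
\]
Comparing coefficients, we get $\sum y_ka_k=0$, $\sum y_kb_k=y_0$ and $\scalpr{y}{c}=-1$.
\end{proof}

\section{Second-Order Necessary Conditions for Weak Efficiency}\label{s3}

We first recall the definitions. A point $u\in S$ is a \emph{weak global Pareto minimizer} if no $x\in S$ satisfies $f(x)<f(u)$, and a \emph{global Pareto minimizer} if no $x\in S$ satisfies $f(x)\le f(u)$. The local notions restrict $x$ to a neighbourhood of $u$. The second-order directional derivative of a function $\varphi$ is
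\[
\varphi''(u,d)=\lim_{t\to+0}2t^{-2}[\varphi(u+td)-\varphi(u)-t\nabla\varphi(u)d],
\]
and it is said to exist when the limit exists and is finite.

For $u\in S$ let $A(u)=\{j\mid g_j(u)=0\}$. We list the functions
\[
f_i-f_i(u)\quad(i=1,\dots,n),\qquad g_j\quad(j\in A(u))
\]
as one family $h=(h_k)_{k\in K}$, so that $h(u)=0$. For a direction $d$ put
\[
a_k=\nabla h_k(u),\qquad b_k=h_k''(u,d),\qquad K_0=\{k\in K\mid a_kd=0\}.
\]
The direction $d$ is \emph{critical} if $a_kd\leqq0$ for all $k\in K$. We identify a vector $y$ indexed by $K$, or by $K_0$, with a pair $(\lambda,\mu)\in\R^n\times\R^m$ by setting the missing components equal to zero.

The next theorem contains the primal and dual conditions of \cite[Theorems 1 and 2]{iva13}. Its proof does not use Section \ref{s2}.

\begin{theorem}\label{necessary}
Let $u$ be a weak local Pareto minimizer of {\rm(P)}. Suppose that the functions $h_k$ are continuously differentiable near $u$ and that the inactive constraints are continuous at $u$. Let $d$ be a critical direction such that $b_k$ exists for all $k\in K_0$. Then:

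{\rm(a)} no $z\in\R^s$ satisfies $a_kz+b_k<0$ for all $k\in K_0$;

{\rm(b)} there is a nonzero pair $(\lambda,\mu)\geqq0$, vanishing outside $K_0$, such that $L=\scalpr{\lambda}{f}+\scalpr{\mu}{g}$ satisfies
\[
\nabla L(u)=0,\qquad L''(u,d)\geqq0.
\]
\end{theorem}

Vanishing outside $K_0$ expresses the three complementarity conditions $\mu_jg_j(u)=0$, $\lambda_i\nabla f_i(u)d=0$ and $\mu_j\nabla g_j(u)d=0$.

\begin{proof}
(a) Put $x_t=u+td+\frac12t^2z$. The mean-value theorem on the segment from $u+td$ to $x_t$ and the continuity of $\nabla h_k$ give $h_k(x_t)=h_k(u+td)+\frac12t^2a_kz+o(t^2)$. Hence, uniformly for bounded $z$,
\begin{equation}\label{expansion}
h_k(x_t)=
\begin{cases}
t\,a_kd+o(t), & k\notin K_0,\\
\frac12t^2(a_kz+b_k)+o(t^2), & k\in K_0.
\end{cases}
\end{equation}
If $z$ violated (a), we would have $h(x_t)<0$ for small $t>0$, while the inactive constraints would stay negative. Then $x_t\in S$ and $f(x_t)<f(u)$, which is impossible.

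(b) By (a), $K_0$ is nonempty and
\begin{equation}\label{max}
\max_{k\in K_0}\,(a_k\eta+\omega b_k)\geqq0\quad\textrm{for all }\eta\in\R^s,\ \omega\geqq0.
\end{equation}
Indeed, take $z=\eta/\omega$ if $\omega>0$, and use continuity at $\omega=0$. For $y=(y_k)_{k\in K_0}$ define
\[
\eta=-\sum y_ka_k,\qquad \omega=\max\Big\{0,-\sum y_kb_k\Big\},\qquad R=\|\eta\|^2+\omega^2.
\]
The function $R$ of $y$ is continuously differentiable, with
\[
\frac{\partial R}{\partial y_k}=-2(a_k\eta+\omega b_k),\qquad \sum y_k\frac{\partial R}{\partial y_k}=2R.
\]
Let $y$ minimize $R$ over the simplex $y\geqq0$, $\sum y_k=1$. The derivative of $R$ at $y$ towards the $k$-th vertex is $\partial R/\partial y_k-2R$, and it is nonnegative. Thus $a_k\eta+\omega b_k\leqq-R$ for all $k\in K_0$. By (\ref{max}) we get $R=0$. So $y=(\lambda,\mu)$ satisfies (\ref{mult}), which is (b).
\end{proof}

Theorem 2 of \cite{iva13} adds that $\lambda\ne0$ under a constraint qualification. Let $J$ be the set of constraint indices in $K_0$. We consider two conditions.
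\medskip

\noindent
MF$(d)$: some $z$ satisfies $a_jz+b_j<0$ for all $j\in J$.
\smallskip

\noindent
Q$(d)$: whenever $a_jz+b_j\leqq0$ for all $j\in J$, there are $z_l\to z$ and $t_l\to+0$ with $u+t_ld+\frac12t_l^2z_l\in S$.
\medskip

\noindent
The first is of Ben-Tal's type \cite{ben80} and follows from the Mangasarian-Fromovitz condition. The second is of Abadie's type (see \cite{ah99,kaw88}), and Q$(0)$ is Abadie's condition itself. The hypotheses of \cite[Theorem 2]{iva14} imply Q$(d)$ and Q$(0)$.

\begin{proposition}
In Theorem \ref{necessary}{\rm(b)} one can take $\lambda\ne0$ if {\rm MF}$(d)$ holds, or if both {\rm Q}$(d)$ and {\rm Q}$(0)$ hold.
\end{proposition}

\begin{proof}
Under MF$(d)$, the equality $\lambda=0$ would give $0\leqq\sum y_k(a_kz+b_k)<0$.

Now assume Q$(d)$ and Q$(0)$. No $z$ makes $a_kz+b_k$ negative on $K_0\setminus J$ and nonpositive on $J$. Otherwise, by (\ref{expansion}), the feasible points supplied by Q$(d)$ would eventually improve every objective. The same holds for the direction $0$, for which $K_0=K$ and $b_k=0$.

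Suppose that all multipliers indexed by $K_0$ have $\lambda=0$. Then the system of Lemma \ref{system}, with $c_k=-1$ on $K_0\setminus J$ and $c_k=0$ on $J$, has a solution $(\eta,\omega)$. If $\omega>0$, then $z=\eta/\omega$ is a vector of the kind just excluded for $d$. If $\omega=0$, then $z=\eta+Nd$ with $N$ large is one for the direction $0$.
\end{proof}

\begin{example}
Abadie's condition alone does not suffice. Let $f=x_2-x_1^2$, $g_1=-x_2$ and $g_2=(x_1^2-x_2)^3$ on $\R^2$. Then $S=\{x_2\geqq x_1^2\}$, the origin is a minimizer, and Q$(0)$ holds there. For the critical direction $d=(1,0)$ we have $L''(0,d)=-2\lambda$, which forces $\lambda=0$.
\end{example}

\section{Saddle Points and KTSP-Invex Problems}\label{s4}

From now on $f$ and $g$ are only assumed Fr\'echet differentiable. For $u\in S$ let $D(u)$ be the set of critical directions for which all $b_k$, $k\in K$, exist. It contains $0$. For $d\in D(u)$, a \emph{KT multiplier for $(u,d)$} is a vector $y=(\lambda,\mu)$, indexed by $K$, which satisfies (\ref{mult}) and has $\lambda\ne0$. These are the second-order Kuhn-Tucker conditions. For $d=0$ they are the first-order ones.

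A pair $(u,\mu)$ with $\mu\geqq0$ is a \emph{saddle point} of $L_\lambda$ if
\begin{equation}\label{saddle}
L_\lambda(u,\nu)\leqq L_\lambda(u,\mu)\leqq L_\lambda(x,\mu)\quad\textrm{for all }x\in X,\ \nu\geqq0.
\end{equation}
For $x\in X$ consider two systems in $\eta\in\R^s$ and $\omega\geqq0$:
\begin{equation}\label{first}
\left\{
\begin{array}{ll}
\nabla f_i(u)\eta+\omega f_i''(u,d)\leqq f_i(x)-f_i(u), & i=1,\dots,n,\\
\nabla g_j(u)\eta+\omega g_j''(u,d)\leqq g_j(x), & j\in A(u),
\end{array}\right.
\end{equation}
\begin{equation}\label{second}
\left\{
\begin{array}{ll}
\nabla f_i(u)\eta+\omega f_i''(u,d)<0, & i=1,\dots,n,\\
\nabla g_j(u)\eta+\omega g_j''(u,d)\leqq0, & j\in A(u).
\end{array}\right.
\end{equation}
The first is the system of Lemma \ref{system} with $c=h(x)$. The second is homogeneous, so replacing ``$<0$'' by ``$\leqq-1$'' does not affect its solvability. Then $\scalpr{y}{c}=-\sum\lambda_i$, and Lemma \ref{system} gives
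\begin{equation}\label{criterion}
\textrm{(\ref{second}) has no solution}\iff(u,d)\textrm{ has a KT multiplier.}
\end{equation}

\begin{definition}[\cite{iva13}]\label{ktsp}
The problem (P) is \emph{second-order KTSP-invex} if (\ref{first}) or (\ref{second}) is solvable for all $x\in X$, $u\in S$ and $d\in D(u)$. It is \emph{KTSP-invex} if this is required only for $d=0$.
\end{definition}

\begin{theorem}\label{saddlethm}
Fix $u\in S$ and $d\in D(u)$. The following are equivalent:

{\rm(a)} for each $x\in X$, at least one of {\rm(\ref{first})} and {\rm(\ref{second})} is solvable;

{\rm(b)} for each KT multiplier $(\lambda,\mu)$ for $(u,d)$, the pair $(u,\mu)$ is a saddle point of $L_\lambda$.

\noindent
Consequently, {\rm(P)} is (second-order) KTSP-invex if and only if every triple $(u,\lambda,\mu)$ satisfying the (second-order) Kuhn-Tucker conditions gives a saddle point $(u,\mu)$ of $L_\lambda$.
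\end{theorem}

\begin{proof}
Every multiplier $y=(\lambda,\mu)$ satisfies the left inequality in (\ref{saddle}), because $g(u)\leqq0$ and $\scalpr{\mu}{g(u)}=0$. The right inequality reads $\scalpr{y}{h(x)}\geqq0$.

If a KT multiplier violates it at $x$, both systems are unsolvable, by Lemma \ref{system} and (\ref{criterion}). Conversely, if both are unsolvable, the same two facts give a multiplier $y$ with $\scalpr{y}{h(x)}<0$ and a KT multiplier $y'$. For small $\eps>0$, the vector $y+\eps y'$ is a KT multiplier that violates the inequality at $x$.
\end{proof}

This proves Theorems 3 and 5 of \cite{iva13}. A KT multiplier for $(u,d)$ is also one for $(u,0)$. Hence the two classes in Definition \ref{ktsp} coincide, and \cite[Example 1]{iva13} does not separate them.

In \cite{iva13} the second line of (\ref{second}) is printed for the whole vector $g$. That stronger requirement still implies the saddle point property. The next example shows that it is not equivalent to it, so the restriction to $A(u)$ is necessary.

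\begin{example}
Let $X=\R$, $f=x$, $g_1=-x^2$ and $g_2=-x-1$. KT multipliers exist only at $u=-1$, where $\mu=(0,\lambda)$. The function $L_\lambda(\cdot,\mu)$ is then constant, so all of them give saddle points. Now take $u=0$, $d=0$ and $x=1$. The system (\ref{first}) contains the inequality $0\leqq-1$. With the inactive constraint included, (\ref{second}) would require both $\eta<0$ and $-\eta\leqq0$.
\end{example}

\begin{remark}
Some form of Lemma \ref{identity} is unavoidable here, since the characterization implies Farkas' lemma. Suppose that $-p_0$ is not a nonnegative combination of $p_1,\dots,p_m\in\R^s$. Let $X$ consist of two disjoint open balls, the first centred at $0$. On the first put $f=p_0x$ and $g_j=p_jx$. On the second put $g_j=-1$, and let $f$ be negative, affine and nonconstant. There are no KT multipliers, so (P) is KTSP-invex. For $u=0$ and $x$ in the second ball, either system gives $\eta$ with $p_0\eta<0$ and $p_j\eta\leqq0$ for $j=1,\dots,m$.
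\end{remark}

\section{Pareto Minimizers and Second-Order KT-Pseudoinvex Problems}\label{s5}

The next notions are from \cite{iva13}. There they are stated with maps $d$, $\eta$, $\omega$, which amounts to choosing one solution for each pair of points.

\begin{definition}
A point $u\in S$ is a \emph{second-order KT point} if $(u,d)$ has a KT multiplier for every $d\in D(u)$. The problem (P) is \emph{second-order KT-pseudoinvex-I} if, whenever $u,x\in S$ and $f(x)<f(u)$, the system (\ref{second}) is solvable for some $d\in D(u)$. Replacing $f(x)<f(u)$ by $f(x)\le f(u)$ defines \emph{second-order KT-pseudoinvex-II} problems.
\end{definition}

\begin{theorem}
The problem {\rm(P)} is second-order KT-pseudoinvex-I if and only if all its second-order KT points are weak global Pareto minimizers. It is second-order KT-pseudoinvex-II if and only if they are all global Pareto minimizers.
\end{theorem}

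\begin{proof}
By (\ref{criterion}), the system (\ref{second}) is solvable for some $d\in D(u)$ exactly when $u$ is not a second-order KT point. So each definition says that a feasible point which is not a minimizer of the corresponding kind is not a second-order KT point.
\end{proof}

Using only $d=0$ gives the first-order theorems of \cite{osu98} and \cite{ara08}.

\section{The Weighting Problem and Second-Order KT-Invex Problems}\label{s6}

\begin{definition}[\cite{iva13}]\label{invex}
The problem (P) is \emph{second-order KT-invex} if for all $u,x\in S$ there is $d\in D(u)$ such that (\ref{first}), with $0$ in place of each $g_j(x)$, is solvable.
\end{definition}

Theorem 9 of \cite{iva13} asserts that this holds exactly when each second-order KT point $u$ solves ${\rm(P_\lambda)}$ for its own multiplier $\lambda$. Since $\lambda$ depends on $d$, the latter property has two natural readings.
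\medskip

\noindent
(W1) Each second-order KT point $u$ solves ${\rm(P_\lambda)}$ whenever $\lambda$ is part of a KT multiplier for \emph{some} $d\in D(u)$.
\smallskip

\noindent
(W2) Each second-order KT point $u$ solves ${\rm(P_\lambda)}$ whenever $\lambda$ is part of a KT multiplier for \emph{every} $d\in D(u)$.
\medskip

\noindent
The two halves of the proof in \cite{iva13} show that (W1) is sufficient and that (W2) is necessary. The exact condition lies between them.

\begin{theorem}\label{weight}
The problem {\rm(P)} is second-order KT-invex if and only if, for every second-order KT point $u$ and every $x\in S$, there is $d\in D(u)$ such that
\begin{equation}\label{weighted}
\scalpr{\lambda}{f(u)}\leqq\scalpr{\lambda}{f(x)}\quad\textrm{for all KT multipliers }(\lambda,\mu)\textrm{ for }(u,d).
\end{equation}
In particular, {\rm(W1)} implies second-order KT-invexity, which implies {\rm(W2)}.
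\end{theorem}

\begin{proof}
By Lemma \ref{system} with $c=(f(x)-f(u),0)$, the system in Definition \ref{invex} is solvable exactly when (\ref{weighted}) holds. If $u$ is not a second-order KT point, some $d\in D(u)$ has no KT multiplier, and (\ref{weighted}) holds for this $d$ vacuously.
\end{proof}

The three properties coincide if $\lambda$ is unique up to scaling at each second-order KT point, for instance if $n=1$. In general neither implication can be reversed.

\begin{example}
Let $X=\R$, $f=(x^2,-x^2)$ and $g\equiv-1$. The problem is second-order KT-invex. For $u\ne0$ take $d=0$, $\omega=0$, $\eta=(x^2-u^2)/(2u)$, and for $u=0$ take $d=x$, $\omega=1/2$, $\eta=0$. The origin is a second-order KT point, with $\lambda=(1,0)$ for every $d$. For $d=0$ the vector $\lambda=(0,1)$ also gives a KT multiplier, but the origin does not minimize $-x^2$. So (W1) fails.
\end{example}

\begin{example}
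Let $X=\R$ and
\[
f_1=2x|x|-x^2-x^3,\qquad f_2=-2x|x|-x^2-x^3,\qquad g=x^4(1-x).
\]
Then $S=\{0\}\cup[1,\infty)$. On $[1,\infty)$ all three derivatives are negative, so there are no KT multipliers there. At the origin all gradients vanish and $g''(0,d)=0$. The multiplier conditions reduce to $\lambda_1\geqq3\lambda_2$ for $d>0$ and to $\lambda_2\geqq3\lambda_1$ for $d<0$. Thus the origin is a second-order KT point, but no $\lambda\ne0$ serves all directions, and (W2) holds vacuously. Since $f(2)<f(0)$, Theorem \ref{weight} shows that the problem is not second-order KT-invex.
\end{example}

\begin{thebibliography}{99}

\bibitem{ah99} B. Aghezzaf, M. Hachimi, Second-order optimality conditions in multiobjective optimization problems, J. Optim. Theory Appl. 102 (1999) 37--50.

\bibitem{ara08} M. Arana-Jim\'enez, A. Rufi\'an-Lizana, R. Osuna-G\'omez, G. Ruiz-Garz\'on, Pseudoinvexity, optimality conditions and efficiency in multiobjective problems; duality, Nonlinear Anal. 68 (2008) 24--34.

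\bibitem{bar08} D. Bartl, A short algebraic proof of the Farkas lemma, SIAM J. Optim. 19 (2008) 234--239.

\bibitem{ben80} A. Ben-Tal, Second-order and related extremality conditions in nonlinear programming, J. Optim. Theory Appl. 31 (1980) 143--165.

\bibitem{fan56} K. Fan, On systems of linear inequalities, in: H.W. Kuhn, A.W. Tucker (eds.), Linear Inequalities and Related Systems, Princeton University Press, 1956, 99--156.

\bibitem{fs00} J. Fliege, B.F. Svaiter, Steepest descent methods for multicriteria optimization, Math. Methods Oper. Res. 51 (2000) 479--494.

\bibitem{gi08} I. Ginchev, V.I. Ivanov, Second-order optimality conditions for problems with C$^1$ data, J. Math. Anal. Appl. 340 (2008) 646--657.

\bibitem{iva13} V.I. Ivanov, Optimality conditions in vector optimization, arXiv:1311.1872.

\bibitem{iva14} V.I. Ivanov, Second-order Karush-Kuhn-Tucker optimality conditions for vector problems with continuously differentiable data and second-order constraint qualifications, arXiv:1408.2614.

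\bibitem{kaw88} H. Kawasaki, Second-order necessary conditions of the Kuhn-Tucker type under new constraint qualifications, J. Optim. Theory Appl. 57 (1988) 253--264.

\bibitem{mar85} D.H. Martin, The essence of invexity, J. Optim. Theory Appl. 47 (1985) 65--76.

\bibitem{nm44} J. von Neumann, O. Morgenstern, Theory of Games and Economic Behavior, Princeton University Press, 1944.

\bibitem{osu99} R. Osuna-G\'omez, A. Beato-Moreno, A. Rufi\'an-Lizana, Generalized convexity in multiobjective programming, J. Math. Anal. Appl. 233 (1999) 205--220.

\bibitem{osu98} R. Osuna-G\'omez, A. Rufi\'an-Lizana, P. Ruiz-Canales, Invex functions and generalized convexity in multiobjective programming, J. Optim. Theory Appl. 98 (1998) 651--661.

\bibitem{san13} L.B. Santos, R. Osuna-G\'omez, B. Hern\'andez-Jim\'enez, M.A. Rojas-Medar, Necessary and sufficient second order optimality conditions for multiobjective problems with C$^1$ data, Nonlinear Anal. 85 (2013) 192--203.

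\bibitem{ste22} B. von Stengel, Zero-sum games and linear programming duality, arXiv:2205.11196.

\end{thebibliography}

\end{document}
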